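# Sparse Schur complement hierarchies and multigrid convergence for saddle point problems without inf-sup conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric saddle point matrices define no energy norm, and their Schur complements are dense. Notay obtained a two-grid theory for them by means of a block triangular transformation. Bolten, Donatelli, Ferrari and Furci repeated the transformation on every level and, for circulant blocks, proved two-grid convergence on each level.

We show that their coarse matrices represent exactly the Galerkin hierarchy of the inexact Schur complement $C+BVB^T$, where $V$ is the V-cycle for the leading block $A$. This gives a multilevel iteration that converges whenever $A$ is positive definite and $C$ is nonnegative definite, for all full-rank prolongations. Its rate is bounded explicitly by the V-cycle constant of $A$ and a regularity-free approximation constant of the Schur complement. The same constants control the coupled W-cycle with one Jacobi step, provided that the two blocks are damped separately and sufficiently. We bound both constants for multilevel block circulant systems with isotropic symbols, and for stabilized multilinear Stokes elements on grid domains with a Hardy and a weighted Poincaré inequality. These domains include porous media whose inf-sup constant tends to zero. In both classes a step of the new iteration has linear cost.

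## 1. Introduction

Discretizations of the generalized Stokes equations
$$\xi\mathbf u-\Delta\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0\qquad\text{in }\Omega\subset\mathbb R^d,$$
and of many other constrained problems, lead to linear systems
$$\mathcal A\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\tag{1}$$
where $A$ is symmetric positive definite (SPD) and $C$ is symmetric nonnegative definite [2]. The main obstacle to solving them is the dense Schur complement
$$S=C+BA^{-1}B^T.$$

Block preconditioners replace $S$ by an operator found through an analysis of the problem at hand. For steady Stokes flow the pressure mass matrix works as long as the inf-sup constant is not small. It fails in slender and porous domains [20], where recent preconditioners add a pressure Laplacian weighted by a geometric length [21, 25, 26].

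Coupled multigrid methods work on $\mathcal A$ itself. Their theory typically requires a stable discretization on every level and sufficiently many smoothing steps [7, 13, 22], or smoothers that preserve the constraint [8]. When the coarse levels are built algebraically, their stability is a problem of its own [15, 24].

Notay [17, 18] reduced two-grid convergence to approximation properties of two SPD matrices by a block triangular transformation. Bolten, Donatelli, Ferrari and Furci [4] apply the transformation again on each coarse level. For one-dimensional circulant blocks they show that the bandwidths stay bounded and that the two-grid method converges on every level; see [5] for block symbols. These are bounds on two-grid spectral radii, which do not by themselves imply the convergence of a multilevel cycle.

In this paper we give a multilevel theory for the hierarchy of [4], for arbitrary matrices of the form (1). We use two constants, both attached to nonnegative definite problems: the condition number bound $K_A$ of the V-cycle $V$ for $A$, and an approximation constant $\kappa$ of the pressure prolongations with respect to $S$. The results are the following.

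1. Every Galerkin coarse matrix of $C+BVB^T$ can be applied exactly by using only its own level and the coarser ones. Moreover, every coarse Schur complement is within a factor $K_A$ of the Galerkin matrix of $S$, whatever the pressure prolongations are (Theorem 1).
2. A cycle built on this identity always converges, with no small parameter. With two recursive calls on every second level, its contraction factor is at most $1-1/(1+16\kappa K_A)$. Its cost is linear if the work per level decreases by a factor larger than $\sqrt2$ (Theorem 2).
3. The coupled W-cycle of [4] converges with one Jacobi step if the two blocks have separate relaxation parameters, subject to a smallness condition that depends only on $K_A$. Its rate depends only on $K_A$, $\kappa$ and these parameters (Theorem 3).

None of these statements assumes an inf-sup condition, elliptic regularity, or a compatibility between the velocity and pressure prolongations.

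We then bound $K_A$ and $\kappa$ in two cases. The first is that of multivariate isotropic symbols with rectangular $B$, an extension proposed in [4] (Theorem 4). The second is stabilized Stokes flow on grid domains that satisfy a Hardy and a weighted Poincaré inequality (Theorem 5). For porous media of bounded tortuosity this gives a linear-cost iteration whose rate is independent of the mesh size, the pore size and $\xi$. The method is given no permeability, distance function or auxiliary operator.

The paper is organized as follows. Section 2 fixes the notation and Section 3 recalls the multigrid ingredients. Sections 4 and 5 contain the algebraic theory, and Sections 6 and 7 the two applications. Section 8 states what remains open. Technical proofs are collected in two appendices.

## 2. Notation and definitions

All matrices are real, and they act on complex vectors when resolvents or Fourier transforms are used. We write $X\le Y$ if $Y-X$ is nonnegative definite, $\|v\|_X^2=v^HXv$, and $\operatorname{diag}(X)$ for the diagonal part of $X$. The block diagonal matrix with blocks $X$ and $Y$ is $X\oplus Y$, and $J=I\oplus(-I)$. We call the two components in (1) velocity and pressure.

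The symbols $\lesssim$ and $\simeq$ denote one-sided and two-sided bounds. Their constants depend only on the quantities listed in the result being proved.

We allow $S$ to be singular, in which case $\ker S=\ker B^T\cap\ker C$. The system is then assumed consistent, and pressures on the finest level are taken modulo $\ker S$. The norm of a class is the smallest norm of its members. Equivalently, let the columns of $Y$ be an orthonormal basis of $(\ker S)^\perp$. We replace $p,B,C$ by $Y^Tp,Y^TB,Y^TCY$, and an approximate inverse $W$ of $S$ by $Y^TWY$.

Levels are numbered from $0$ (finest) to $L\ge1$ (coarsest). A level may have no velocity or no pressure unknowns. For transfer matrices $X_0,X_1,\dots$ we put
$$X^{(\ell)}=X_0X_1\cdots X_{\ell-1},\qquad X^{(0)}=I.$$

## 3. Multigrid methods

### 3.1. Symmetric cycles

Let $H_0\ge0$ and $H_{\ell+1}=Q_\ell^TH_\ell Q_\ell$, and let $D_\ell\ge H_\ell$ be SPD. Choose cycle indices $\nu_\ell\in\{1,2\}$ and put $\Gamma_\ell=\nu_1\cdots\nu_\ell$, with $\Gamma_0=1$.

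On the coarsest level let $W_L=(H_L+\Pi)^{-1}$, where $\Pi$ is the orthogonal projector onto $\ker H_L$. The cycle with one pre-smoothing and one post-smoothing step is the approximate inverse
$$W_\ell=D_\ell^{-1}(2D_\ell-H_\ell)D_\ell^{-1}+(I-D_\ell^{-1}H_\ell)Q_\ell W'_{\ell+1}Q_\ell^T(I-H_\ell D_\ell^{-1}).\tag{2}$$
Here $W_\ell'=W_\ell$ if $\nu_\ell=1$, and $W'_\ell=2W_\ell-W_\ell H_\ell W_\ell$ if $\nu_\ell=2$. The next lemma rests on the standard two-level identity of subspace correction theory; compare [27].

**Lemma 1.** *Each $W_\ell$ is SPD and $W_\ell^{-1}\ge H_\ell$. For arbitrary vectors $v_0,\dots,v_L$ on the respective levels,*
$$\min_{z\in\ker H_0}\|v_0+z\|^2_{W_0^{-1}}\le\|v_0\|_{H_0}^2+2\sum_{\ell<L}\frac{\|v_\ell-Q_\ell v_{\ell+1}\|_{D_\ell}^2+\|H_\ell v_\ell\|^2_{D_\ell^{-1}}}{\Gamma_\ell}.\tag{3}$$

*Proof.* We argue by induction from level $L$ and omit the index $\ell$. By (2), $W$ is SPD and
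$$\|v\|^2_{W^{-1}}=\min_{y}\ \|y\|^2_{(W'_{\ell+1})^{-1}}+\|De+HQy\|^2_{(2D-H)^{-1}},\qquad e=v-Qy.$$
Write $De+HQy=(2D-H)e+(Hv-De)$ and expand the square. This gives
$$v^T(W^{-1}-H)v=\min_y\ y^T\big((W'_{\ell+1})^{-1}-H_{\ell+1}\big)y+\|De-Hv\|^2_{(2D-H)^{-1}}.\tag{4}$$
Hence $W^{-1}\ge H$.

Since $0\le(2-t)^{-1}-t\le(1-t)/2$ on $[0,1]$, simultaneous diagonalization gives
$$0\le (W')^{-1}-H\le\nu^{-1}(W^{-1}-H).$$
Now iterate (4), using $2D-H\ge D$. We obtain (3) with $z=0$ and an additional term $\Gamma_L^{-1}\|\Pi v_L\|^2$. To remove it, subtract the prolongations of $\Pi v_L$ from all the $v_\ell$. These prolongations lie in $\ker H_\ell$, so the right-hand side of (3) does not change. ∎

### 3.2. The recursively transformed hierarchy

Let $P_\ell$ and $Q_\ell$ be velocity and pressure prolongations of full column rank. Start from $A_0=A$, $B_0=B$, $C_0=C$. On each level choose an SPD matrix $R_\ell\le A_\ell^{-1}$, with $R_L=A_L^{-1}$, and put
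$$\bar R_\ell=2R_\ell-R_\ell A_\ell R_\ell\ge R_\ell,\qquad F_\ell=(I-R_\ell A_\ell)P_\ell,\qquad \hat C_\ell=C_\ell+B_\ell\bar R_\ell B_\ell^T.$$
The recursion of [4, Section 5] is
$$A_{\ell+1}=P_\ell^TA_\ell P_\ell,\qquad B_{\ell+1}=Q_\ell^TB_\ell F_\ell,\qquad C_{\ell+1}=Q_\ell^T\hat C_\ell Q_\ell.\tag{5}$$
For the saddle point matrices $\mathcal A_\ell$ with these blocks, it reads
$$\mathcal A_{\ell+1}=(\mathcal U_\ell\mathcal P_\ell)^T\mathcal A_\ell\,\mathcal U_\ell\mathcal P_\ell,\qquad \mathcal U_\ell=\begin{bmatrix}I&-R_\ell B_\ell^T\\0&I\end{bmatrix},\qquad\mathcal P_\ell=P_\ell\oplus Q_\ell.$$

The symmetric V-cycle for $A_\ell$ is
$$V_L=A_L^{-1},\qquad V_\ell=\bar R_\ell+F_\ell V_{\ell+1}F_\ell^T.\tag{6}$$
By Lemma 1, $0<V_\ell\le A_\ell^{-1}$. We define
$$S_\ell=C_\ell+B_\ell A_\ell^{-1}B_\ell^T,\qquad \Sigma_\ell=C_\ell+B_\ell V_\ell B_\ell^T\le S_\ell,$$
and write $V=V_0$ and $\Sigma=\Sigma_0$.

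For $\ell<L$, the pressure smoothers are SPD matrices $D_\ell\ge\Sigma_\ell$. The *standard choice* uses the Jacobi quantities of [4, 17]:
$$\begin{aligned}R_\ell&=\alpha_\ell\operatorname{diag}(A_\ell)^{-1},&\alpha_\ell^{-1}&=\lambda_{\max}\big(\operatorname{diag}(A_\ell)^{-1}A_\ell\big),\\ D_\ell&=\hat\gamma_\ell\operatorname{diag}(\hat C_\ell),&\hat\gamma_\ell&=\lambda_{\max}\big(\operatorname{diag}(\hat C_\ell)^{-1}S_\ell\big).\end{aligned}\tag{7}$$
By (10) below, it is well defined if no column of $Q^{(\ell)}$ lies in $\ker S$. Our proofs also apply if $S_\ell$ is replaced by $\Sigma_\ell$ in (7), or if the two eigenvalues are overestimated by a bounded factor. Estimating them belongs to the setup and is not included in the cost per iteration.

**Definition 1.** $K_A$ is the smallest constant such that $V^{-1}\le K_AA$.

**Definition 2.** The pressure hierarchy has the *approximation property* with constant $\kappa\ge1$ if every pressure $p$ admits vectors $q_0\in p+\ker S$ and $q_1,\dots,q_L$ such that
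$$\|q_\ell-Q_\ell q_{\ell+1}\|^2_{D_\ell}+\|Q^{(\ell)}q_\ell\|_S^2\le\kappa\|p\|_S^2,\qquad0\le\ell<L.\tag{8}$$

This is the regularity-free hypothesis of Bramble, Pasciak, Wang and Xu [6], applied to $S$. Every hierarchy satisfies it with some finite $\kappa$.

## 4. Level independency and an unconditionally convergent cycle

The recursion (5) was designed to reproduce the form of (1) on each level. It also carries the V-cycle for $A$ into the Schur complement, one level at a time.

**Theorem 1.** *For every matrix (1), all full-rank prolongations and all $0\le\ell\le L$,*
$$\Sigma_\ell=Q^{(\ell)T}\Sigma\,Q^{(\ell)},\qquad K_A^{-1}Q^{(\ell)T}SQ^{(\ell)}\le\Sigma_\ell\le S_\ell\le Q^{(\ell)T}SQ^{(\ell)}.\tag{9}$$

*Proof.* By (6), $\Sigma_\ell=\hat C_\ell+B_\ell F_\ell V_{\ell+1}F_\ell^TB_\ell^T$. Hence (5) gives
$$Q_\ell^T\Sigma_\ell Q_\ell=C_{\ell+1}+B_{\ell+1}V_{\ell+1}B_{\ell+1}^T=\Sigma_{\ell+1}.$$
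The lower bound follows from $K_A^{-1}S\le\Sigma$. For the upper bound, apply the identity to the hierarchy that ends with an exact solve on level $\ell$. Its V-cycle is again at most $A^{-1}$. ∎

Let $V^{[\ell]}$ be the V-cycle for $A$ in which the correction from level $\ell+1$ is omitted. The same computation gives
$$\hat C_\ell=Q^{(\ell)T}\big(C+BV^{[\ell]}B^T\big)Q^{(\ell)}.\tag{10}$$

The inequalities in (9) show that the loss of stability over any number of levels is at most $K_A$. The identity has an algorithmic consequence. The Galerkin matrix $Q^{(\ell)T}\Sigma Q^{(\ell)}$ is dense, but it can be applied with $B_\ell$, $C_\ell$ and one V-cycle *started on level $\ell$*.

We can therefore run the cycle (2) with $H_\ell=\Sigma_\ell$. Call it $W=W_0$, and let $K_\Sigma$ be the smallest constant with $W^{-1}\le K_\Sigma\Sigma$ modulo $\ker S$. One step of the method is
$$\begin{aligned}r&=f-Au-B^Tp,& s&=g-Bu+Cp,\\ \delta p&=W(BVr-s),&\delta u&=V(r-B^T\delta p),\end{aligned}\tag{11}$$
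followed by $(u,p)\leftarrow(u+\delta u,p+\delta p)$.

The outer iteration (11) is due to Bank, Welfert and Yserentant [1]. Norm estimates for it and for related schemes can be found in [1, 9, 19]. The new ingredient is $W$, and we include a short proof of the estimate we need.

**Theorem 2.** *For every consistent system (1), all full-rank prolongations, and all smoothers with $R_\ell\le A_\ell^{-1}$ and $D_\ell\ge\Sigma_\ell$, the iteration (11) contracts the error in the norm of $\mathcal H=V^{-1}\oplus(W^{-1}-\frac12\Sigma)$ by the factor*
$$\sigma=1-\frac1{\max(K_A,\,2K_\Sigma-1)}<1.$$
*Suppose that $\nu_\ell=2$ for even $\ell$ and $\nu_\ell=1$ for odd $\ell$. Then*
$$\sigma\le1-\frac1{1+16\,\kappa K_A}.\tag{12}$$
*Let $N_\ell$ be the cost of applying $A_\ell,B_\ell,C_\ell,P_\ell,Q_\ell,R_\ell,D_\ell^{-1}$ and their transposes, including the direct solves if $\ell=L$. If also $N_\ell=O(\chi^{-\ell}N_0)$ with $\chi>\sqrt2$, then one step costs $O(N_0)$.*

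*Proof.* Put $\Delta_1=V^{-1}-A$, $\Delta_2=W^{-1}-\Sigma$ and $N=W^{-1}-\frac12\Sigma=\Delta_2+\frac12\Sigma$. By Theorem 1, Lemma 1 applies to $W$, so $0\le\Delta_2\le(K_\Sigma-1)\Sigma$. It follows that
$$0\le\Delta_1\le\sigma V^{-1},\qquad0\le\Delta_2\le\sigma N.\tag{13}$$

The correction in (11) is $\mathcal M^{-1}(r,s)$, where $\mathcal M=\mathcal A+\big(\Delta_1\oplus(-\Delta_2)\big)$. The quadratic form of the symmetric matrix $\mathcal M^{-1}$ is
$$r^T\delta u+s^T\delta p=\|r\|_V^2-\|BVr-s\|_W^2.$$
Since $W^{-1}\ge\frac12BVB^T+N$,
$$\begin{aligned}\|BVr-s\|_W^2&=\max_q\big(2q^T(BVr-s)-\|q\|^2_{W^{-1}}\big)\\&\le\max_q\big(2q^TBVr-\tfrac12\|B^Tq\|_V^2\big)+\max_q\big(-2q^Ts-\|q\|_N^2\big)\\&\le2\|r\|_V^2+\|s\|^2_{N^{-1}}.\end{aligned}$$
Thus $\|\mathcal H^{1/2}\mathcal M^{-1}\mathcal H^{1/2}\|_2\le1$. By (13), the error matrix $\mathcal M^{-1}\big(\Delta_1\oplus(-\Delta_2)\big)$ has $\mathcal H$-norm at most $\sigma$.

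Next insert the vectors of Definition 2 in (3). Since $\|\Sigma_\ell q_\ell\|_{D_\ell^{-1}}\le\|q_\ell\|_{\Sigma_\ell}\le\|Q^{(\ell)}q_\ell\|_S$ and $S\le K_A\Sigma$, we find
$$K_\Sigma\le1+2\kappa K_A\sum_{\ell<L}\Gamma_\ell^{-1}.$$
For $\Gamma_\ell=2^{\lfloor\ell/2\rfloor}$ the sum is at most $4$, which proves (12).

Finally, $W$ visits level $\ell$ exactly $\Gamma_\ell$ times, and each visit needs a bounded number of products with $\Sigma_\ell$. The total work is $O\big(\sum_\ell\Gamma_\ell\sum_{k\ge\ell}N_k\big)=O(N_0)$. ∎

The norm of $\mathcal H$ is equivalent to that of $A\oplus S$, because $A\le V^{-1}\le K_AA$ and $(2K_A)^{-1}S\le N\le K_\Sigma S$.

## 5. Multigrid analysis of the coupled W-cycle

We turn to the cycle of [4]. On a level $\ell<L$, it restricts the residual by $(\mathcal U_\ell\mathcal P_\ell)^T$ and performs two cycles on level $\ell+1$, starting from zero. It adds the result, prolongated by $\mathcal U_\ell\mathcal P_\ell$. It then smooths once, by adding $\mathcal U_\ell\mathcal N_\ell\,\mathcal U_\ell^T$ times the new residual, where
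$$\mathcal N_\ell=\omega_1R_\ell\oplus(-\omega_2D_\ell^{-1}).$$
Level $L$ is solved exactly.

With the choice (7), the smoother is one Jacobi step for the transformed matrix. The relaxation parameter is $\omega_1\alpha_\ell$ in the first block and $\omega_2/\hat\gamma_\ell$ in the second. In [4] the two blocks share one parameter.

**Theorem 3.** *For every $K\ge1$ there is $\eta\in(0,1]$ with the following property. If*
$$K_A\le K,\qquad0<\omega_1\le\eta,\qquad0<\omega_2\le\eta\,\omega_1,$$
*then the coupled W-cycle converges, and its errors satisfy*
$$\|e_j\|_{A\oplus S}\le c_*\sigma_*^{\,j}\|e_0\|_{A\oplus S}.$$
*The constants $c_*$ and $\sigma_*<1$ depend only on $K,\kappa,\omega_1,\omega_2$.*

We first choose coordinates in which $\mathcal A$ is coercive up to a sign. In these coordinates we bound the resolvent of the cycle near $z=1$. An induction over the levels then extends the bound to the rest of the unit circle. In this section, $c$ denotes constants that depend only on $K$.

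### 5.1. Coercive coordinates

Put
$$T_\ell=P^{(\ell)}R_\ell P^{(\ell)T}A,\qquad E_\ell=(I-T_\ell)\cdots(I-T_0),\qquad G_\ell=R_\ell F^{(\ell)T},$$
and $E_{-1}=I$. By induction, $F^{(\ell)T}A=P^{(\ell)T}AE_{\ell-1}$. Consequently
$$I-E_\ell=\sum_{i\le\ell}P^{(i)}G_iA,\qquad\|E_{\ell-1}v\|_A^2-\|E_\ell v\|_A^2=\|F^{(\ell)T}Av\|^2_{\bar R_\ell}.$$
Since $V=\sum_\ell F^{(\ell)}\bar R_\ell F^{(\ell)T}$, summation gives
$$\|v\|_A^2-\|E_Lv\|_A^2=\|Av\|_V^2\ge\sum_\ell\|G_\ell Av\|^2_{R_\ell^{-1}}.\tag{14}$$

Replace the velocity $u$ by $u+(I-E_L)A^{-1}B^Tp$, and in the new coordinates let
$$\|(u,p)\|^2=\|u\|_A^2+\|p\|_\Sigma^2.$$
This norm is equivalent to the original norm of $A\oplus S$, with constants depending only on $K$.

Let $X=E_LA^{-1}B^T$. By (14), $\|Xp\|_A^2=\|p\|_S^2-\|p\|_\Sigma^2\le(K-1)\|p\|^2_\Sigma$. The quadratic form of $\mathcal A$ becomes $\|u+Xp\|_A^2-\|p\|_S^2$. Its sesquilinear form is therefore
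$$a\big((u,p),(v,q)\big)=v^HAu+v^HAXp+(Xq)^HAu-q^H\Sigma p,$$
and it satisfies
$$\operatorname{Re}a(x,Jx)=\|x\|^2,\qquad|a(x,x')|\le\sqrt K\,\|x\|\,\|x'\|.\tag{15}$$
From now on, all objects on the finest level are written in these coordinates.

Let $\mathcal I_\ell=\mathcal U_0\mathcal P_0\cdots\mathcal U_{\ell-1}\mathcal P_{\ell-1}\mathcal U_\ell$. Using $B_i=Q^{(i)T}BF^{(i)}$, we find
$$\mathcal I_\ell(u,p)=\Big(P^{(\ell)}u+\sum_{i>\ell}P^{(i)}G_iB^TQ^{(\ell)}p,\ \ Q^{(\ell)}p\Big).\tag{16}$$
The sum equals $(E_\ell-E_L)A^{-1}B^TQ^{(\ell)}p$. Hence, by Theorem 1,
$$\|\mathcal I_\ell(u,p)\|^2\le c\big(\|u\|^2_{R_\ell^{-1}}+\|p\|^2_{D_\ell}\big),\qquad\ell<L.\tag{17}$$

Let $\mathcal E_\ell$ describe the effect of one cycle of level $\ell$ on the finest-level error. Since the hierarchy is of Galerkin type,
$$\mathcal E_\ell=(I-\mathcal I_\ell\mathcal N_\ell\mathcal I_\ell^T\mathcal A)\,\mathcal E_{\ell+1}^2,\qquad\|\mathcal I_\ell\mathcal N_\ell\mathcal I_\ell^T\mathcal A\|\le c\eta.\tag{18}$$
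The operator $I-\mathcal E_L$ is the Galerkin projection onto the range of $\mathcal I_L$. This range is invariant under $J$, so by (15) the projection exists and has norm at most $\sqrt K$. We put $\mathcal E_\ell=\mathcal E_L$ for $\ell>L$.

### 5.2. Resolvent estimates

For a sequence $y=(y_0,\dots,y_L)$ with $y_\ell=(u_\ell,p_\ell)$, define
$$t_\ell(y)=\sum_{k\ge\ell}\mathcal I_ky_k,\qquad\langle y,y'\rangle=\sum_{\ell<L}2^{-\ell}(y'_\ell)^H\mathcal N_\ell^{-1}y_\ell,\qquad[y]^2=\langle y,Jy\rangle.$$
Then $[\,\cdot\,]$ is a seminorm and $|\langle y,y'\rangle|\le[y][y']$. Let $g(y)$ be the sequence with entries $\big(G_\ell B^T\sum_{k<\ell}Q^{(k)}p_k,\ 0\big)$. By (16),
$$t_0(y)=\Big(\sum_\ell P^{(\ell)}u_\ell,\ \sum_\ell Q^{(\ell)}p_\ell\Big)+t_0(g(y)).\tag{19}$$

Young's convolution inequality gives $\sum_\ell2^{-\ell}(\sum_{k<\ell}a_k)^2\le6\sum_k2^{-k}a_k^2$. Combining it with (14) and with (17), respectively, we obtain
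$$[g(y)]^2\le c\eta[y]^2,\qquad\sum_\ell2^{-\ell}\|t_\ell(y)\|^2\le c\big(\|t_0(y)\|^2+\eta[y]^2\big).\tag{20}$$
The first bound uses $\omega_2\le\eta\omega_1$.

Fix $\psi$ with $\pi/2<\psi<\pi-\arccos K^{-1/2}$. We consider two conditions on an operator $T$:
$$\|(z-T)^{-1}\|\le b\,(1+|z-1|^{-1})\qquad\text{for }|z|\ge1,\ z\ne1,\tag{21}$$
$$\|(z-T)^{-1}\|\le c_0\,|z-1|^{-1}\qquad\text{for }0<|z-1|\le r,\ |\arg(z-1)|\le\psi.\tag{22}$$
We always take $b\ge1$ and $r\le|\cos\psi|$.

**Lemma 2.** *There is $c_0=c_0(K)$ with the following property. For each $b$ there are $r,\eta_0>0$, depending only on $K$ and $b$, such that if $\eta\le\eta_0$ and all $\mathcal E_\ell$ with $\ell>k$ satisfy (21), then $\mathcal E_k$ satisfies (22).*

*Proof.* For $k\ge L$, use the explicit resolvent of a projection. For $k<L$ we write the proof with $k=0$. The general case is identical, with sequences supported on the levels $\ell\ge k$ and weights $2^{k-\ell}$.

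Given $x$, define
$$x_0=x,\qquad x_\ell=\tfrac12(I+\mathcal E_\ell)x_{\ell-1},\qquad t_\ell=2^\ell(I-\mathcal E_\ell)x_\ell.$$
Then
$$\mathcal E_{\ell+1}^2x_\ell=x_\ell-2^{-\ell}t_{\ell+1},\qquad x_{\ell-1}-x_\ell=2^{-\ell}(I+\mathcal E_\ell)^{-1}t_\ell.$$
By (18), for $\ell<L$ we have $t_\ell-t_{\ell+1}=\mathcal I_\ell y_\ell$, where
$$y_\ell=2^\ell\mathcal N_\ell\mathcal I_\ell^T\mathcal A(x_\ell-2^{-\ell}t_{\ell+1}).$$
Moreover, $t_L=\mathcal I_Ly_L$ for some $y_L$, and $\mathcal I_L^T\mathcal A(x_L-2^{-L}t_L)=0$. In particular, $t_\ell=t_\ell(y)$.

Let $y'$ be any sequence and put $t'_\ell=t_\ell(y')$. Summation by parts gives
$$\begin{aligned}\langle y,y'\rangle={}&\sum_{\ell<L}a(x_\ell-2^{-\ell}t_{\ell+1},\,t'_\ell-t'_{\ell+1})+a(x_L-2^{-L}t_L,\,t'_L)\\={}&a(x,t'_0)-\sum_{\ell=1}^L2^{-\ell}a\big((I+\mathcal E_\ell)^{-1}t_\ell,\,t'_\ell\big)\\&-\sum_{\ell<L}2^{-\ell}a(t_{\ell+1},\,t'_\ell-t'_{\ell+1})-2^{-L}a(t_L,t'_L).\end{aligned}$$
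By (15), (20), and (21) at $z=-1$,
$$|\langle y,y'\rangle-a(x,t_0')|\le cb\,\big(\|t_0\|^2+\eta[y]^2\big)^{1/2}\big(\|t'_0\|^2+\eta[y']^2\big)^{1/2}.\tag{23}$$

Choose $y'=Jy+2g(y)$. Since $g(y')=-g(y)$, formula (19) gives $t'_0=Jt_0$. Hence, by (20) and (23),
$$\big|a(x,Jt_0)-[y]^2\big|\le cb\,\big(\|t_0\|^2+\sqrt\eta\,[y]^2\big).\tag{24}$$

Now let $s=z-1$ with $|\arg s|\le\psi$, and put $e=(z-\mathcal E_0)x=sx+t_0$. By (15), $a(t_0,Jt_0)$ lies in the sector of half-angle $\arccos K^{-1/2}$ about the positive axis. Our choice of $\psi$ thus gives
$$\big|s[y]^2+a(t_0,Jt_0)\big|\ge c^{-1}\big(|s|[y]^2+\|t_0\|^2\big).$$
Together with (24), this yields
$$\sqrt K\,\|e\|\,\|t_0\|\ge|a(e,Jt_0)|\ge c^{-1}\big(|s|[y]^2+\|t_0\|^2\big)-cb|s|\big(\|t_0\|^2+\sqrt\eta\,[y]^2\big).$$
If $b|s|$ and $b\sqrt\eta$ are small in terms of $K$, the last term is at most half of the preceding one. Then $\|t_0\|\le c\|e\|$, and so $|s|\,\|x\|\le(1+c)\|e\|$. ∎

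The constant $c_0$ does not depend on $b$. The next lemma, proved in Appendix A, shows that high powers of $T$ satisfy (21) with a constant that does not depend on $b$ either.

**Lemma 3.** *There are $c_1=c_1(c_0,\psi)$ and $n_0=n_0(c_0,\psi,b,r)$ such that, if $T$ satisfies (21) and (22), then for every $n\ge n_0$ the operator $T^n$ satisfies (21) with $c_1$ in place of $b$.*

### 5.3. Proof of Theorem 3

*Stability.* Take $c_0$ from Lemma 2 and $c_1$ from Lemma 3, and put $b=\max(2c_1,c_0,1+\sqrt K)$. This fixes $r$, $\eta_0$ and $n_0$. Choose $m\ge1$ with $2^m\ge n_0$. All these numbers depend only on $K$.

We show by downward induction that every $\mathcal E_k$ satisfies (21). For $k\ge L$ this follows from
$$(z-\mathcal E_L)^{-1}=z^{-1}(I-\mathcal E_L)+(z-1)^{-1}\mathcal E_L.$$
Suppose that it holds for all $\ell>k$. By Lemma 2, (22) holds for all $\ell\ge k$. Points with $|z|\ge1$ and $0<|z-1|\le r$ lie in the sector of (22), so $\mathcal E_k$ satisfies (21) at these points.

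Cauchy's formula on $|z|=2$ gives $\|\mathcal E_\ell\|\le8b$ for $\ell>k$. Applying (18) $m$ times, we get
$$\big\|\mathcal E_k-\mathcal E_{k+m}^{2^m}\big\|\le c\eta.$$
By Lemma 3, $\mathcal E_{k+m}^{2^m}$ satisfies (21) with constant $c_1$. Fix $\eta\le\eta_0$ so small that $c\eta\,c_1(1+1/r)\le\frac12$. For $|z|\ge1$ and $|z-1|\ge r$, a Neumann series then gives (21) for $\mathcal E_k$ with constant $2c_1\le b$. This completes the induction.

*The point $z=1$.* From here on, $c_*$ may depend on $K,\kappa,\omega_1,\omega_2$. Let $x=(u,p)$.

By (14), $\|E_L\|_A^2\le1-1/K$. Hence $u=(I-E_L)v$ with $\|v\|_A\le2K\|u\|_A$. The vectors $u_\ell=G_\ell Av$ satisfy
$$u=\sum_\ell P^{(\ell)}u_\ell,\qquad\sum_\ell\|u_\ell\|^2_{R_\ell^{-1}}\le\|v\|_A^2.$$
Apply Definition 2 to $-p$, treating real and imaginary parts separately. Put $p_\ell=q_\ell-Q_\ell q_{\ell+1}$ for $\ell<L$ and $p_L=q_L$. Let $y''=(u_\ell,p_\ell)_\ell$ and $y'=y''-g(y'')$. By (8), (19) and (20),
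$$t_0(y')=Jx,\qquad[y']\le c_*\|x\|.$$

Let $y$ and $t_0=(I-\mathcal E_0)x$ be as in the proof of Lemma 2. From (15) and (23) we get $\|x\|\le c_*(\|t_0\|+[y])$. From (24), with $cb\sqrt\eta\le\frac12$, we get $[y]^2\le c_*(\|x\|\,\|t_0\|+\|t_0\|^2)$. Together these give $\|x\|\le c_*\|t_0\|$, that is,
$$\|(I-\mathcal E_0)^{-1}\|\le c_*.$$

Combined with (21), this bounds the resolvent of $\mathcal E_0$ by a constant $c_*\ge1$ on all of $|z|\ge1$. The resolvent is then bounded by $2c_*$ on $|z|\ge\sigma_*=1-1/(2c_*)$. Cauchy's formula gives $\|\mathcal E_0^j\|\le2c_*\sigma_*^j$, and the equivalence of norms concludes the proof. ∎

## 6. Saddle point matrices with multilevel circulant blocks

Consider a periodic grid with $2^L$ points in each of $d$ directions, and with $s$ velocity unknowns and one pressure unknown per point. Let $A,B,C$ be block circulant. Their symbols $f_A,f_B,f_C$ are trigonometric polynomials of sizes $s\times s$, $1\times s$ and $1\times1$.

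On every level, and for every component, the prolongation is upsampling followed by the circulant matrix of a fixed trigonometric polynomial $\mathsf p$ with
$$|\mathsf p(\theta)|=2^{d/2}\prod_{j=1}^d|\cos(\theta_j/2)|^\mu,\qquad\mu\in\mathbb N.\tag{25}$$
The zero frequency, at which $A$ will be singular, decouples on all levels. We therefore restrict all matrices to the vectors whose components have mean zero.

**Theorem 4.** *Suppose that, for $0\ne\theta\in(-\pi,\pi]^d$,*
$$f_A(\theta)\simeq|\theta|^{2\beta_A}I_s,\qquad\big(f_C+f_Bf_A^{-1}f_B^H\big)(\theta)\simeq\Phi(|\theta|).$$
*Here $\beta_A>0$, the function $\Phi$ is positive and nondecreasing, and $t^{-2\beta_S}\Phi(t)$ is nonincreasing for some $\beta_S\ge0$. Let $\mu>\max(\beta_A,\beta_S)+\frac12$ and use the smoothers (7).*

*Then $K_A$ and $\kappa$ are bounded in terms of $d,\mu,\beta_A,\beta_S$ and the equivalence constants above. Hence Theorems 2 and 3 give rates independent of $L$. For fixed $s$ and symbols of bounded degree, a step of (11) with the cycle indices of Theorem 2 has linear cost.*

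*Proof.* In unitary Fourier coordinates, $\widehat{Q^{(\ell)}q}(\theta)=\phi_\ell(\theta)\hat q(2^\ell\theta)$, where
$$|\phi_\ell(\theta)|=\prod_j\left|\frac{\sin(2^{\ell-1}\theta_j)}{2^\ell\sin(\theta_j/2)}\right|^\mu.$$
Write $2^\ell\theta=\vartheta+2\pi k$ with $\vartheta\in(-\pi,\pi]^d$ and $k\in\mathbb Z^d$. If $k=0$, then $|\phi_\ell(\theta)|\simeq1$. If $k\ne0$, then
$$|\phi_\ell(\theta)|\lesssim|\vartheta|^\mu\prod_j(1+|k_j|)^{-\mu},\qquad\Phi(|\theta|)\lesssim\Big(\frac{|k|}{|\vartheta|}\Big)^{2\beta_S}\Phi(2^{-\ell}|\vartheta|).$$
The resulting series in $k$ converges because $2\mu-2\beta_S>1$. Therefore
$$\|Q^{(\ell)}q\|_S^2\simeq\sum_\vartheta\Phi(2^{-\ell}|\vartheta|)\,|\hat q(\vartheta)|^2.\tag{26}$$
Since $\hat C_\ell$ is circulant, $D_\ell=\lambda_{\max}(S_\ell)I$. By (9) and (26), $D_\ell\lesssim\Phi(2^{-\ell})I$.

Let $\Theta_\ell=2^{-\ell}(-\pi,\pi]^d$, and define $\hat q_\ell(2^\ell\theta)=\hat p(\theta)/\phi_\ell(\theta)$ for $\theta\in\Theta_\ell$. Then $q_0=p$, and (26) gives $\|Q^{(\ell)}q_\ell\|_S\lesssim\|p\|_S$.

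The coefficients of $q_\ell$ and $Q_\ell q_{\ell+1}$ agree at $2^\ell\theta$ for $\theta\in\Theta_{\ell+1}$. At the aliases of such a frequency, the coefficient of $Q_\ell q_{\ell+1}$ is $O(|2^\ell\theta|^\mu|\hat p(\theta)|)$. Hence
$$\|q_\ell-Q_\ell q_{\ell+1}\|^2_{D_\ell}\lesssim\Phi(2^{-\ell})\sum_{\theta\in\Theta_\ell}|2^\ell\theta|^{2\mu}|\hat p(\theta)|^2\lesssim\sum_{\theta\in\Theta_\ell}|2^\ell\theta|^{2\mu-2\beta_S}\Phi(|\theta|)|\hat p(\theta)|^2.$$
The last sum is $\lesssim\|p\|_S^2$, which bounds $\kappa$.

Apply the same construction to a velocity $v$, with $t^{2\beta_A}$ in place of $\Phi(t)$. By the analogue of (26), the diagonal entries of $A_\ell$ are comparable to one another, and $R_\ell^{-1}\simeq2^{-2\ell\beta_A}I$ for $\ell<L$. The sum in (3), with $\Gamma_\ell=1$, is then at most a constant times
$$\sum_\theta|\theta|^{2\beta_A}|\hat v(\theta)|^2\sum_{\ell:\,\theta\in\Theta_\ell}\big(|2^\ell\theta|^{2\mu-2\beta_A}+|2^\ell\theta|^{2\beta_A}\big)\lesssim\|v\|_A^2.$$
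This bounds $K_A$.

As in [4], each step of (5) raises the degree of a symbol by a bounded amount and then halves it. Applying this in turn to $A_\ell$, $B_\ell$ and $C_\ell$ shows that all degrees stay bounded. Thus $N_\ell=O(2^{-d\ell}N_0)$. ∎

### 6.1. Example: elasticity and staggered Stokes discretizations

The one-dimensional elasticity problem of [4] has
$$f_A=|f_B|^2=2-2\cos\theta,\qquad f_C=\tfrac{2\rho}3(2+\cos\theta),\qquad\mathsf p=\sqrt2(1+\cos\theta).$$
Theorem 4 applies with $\beta_A=1$, $\beta_S=0$, $\Phi=1+\rho$ and $\mu=2$. The rates are uniform in the grid size and in $\rho\ge0$.

The staggered-grid Stokes matrix in $d$ dimensions has $f_A=\sum_j(2-2\cos\theta_j)I_d$, $f_B=(1-e^{\mathrm i\theta_j})_{j=1}^d$ and $f_C=0$. It is covered by the same exponents, with $\Phi=1$.

## 7. Saddle point matrices from Stokes flow in grid domains

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be the interior of a finite union of closed cells of the grid $h\mathbb Z^d$, and assume that it is connected. Velocities and pressures are continuous and piecewise multilinear, and velocities vanish outside $\Omega$. For $\xi\ge0$, the matrices $A,B,C$ represent the forms
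$$(\nabla u,\nabla v)+\xi(u,v),\qquad(u,\nabla q),\qquad\tau(\nabla p,\nabla q),\quad\tau=(\xi+h^{-2})^{-1}.$$
This is the Brezzi–Pitkäranta stabilization. Here and in Appendix B, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$, and functions are identified with their nodal vectors.

Let $h_\ell=2^\ell h$, and let $L$ be the first level with $h_L\ge\operatorname{diam}\Omega$. Denote by $\varphi_z$ the hat functions of the grid $h_\ell\mathbb Z^d$, and by $U_z$ their supports.

- The velocity space of level $\ell$ uses the hats with $U_z\subset\overline\Omega$.
- The pressure space uses all the hats that do not vanish identically on $\Omega$.

Both prolongations are multilinear interpolation. The coarse grids need not resolve $\Omega$, and beyond the pore size there are no velocity unknowns at all.

The analysis uses the functions
$$\delta(x)=h+\operatorname{dist}(x,\mathbb R^d\setminus\Omega),\qquad w=(\xi+\delta^{-2})^{-1},$$
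the seminorm $|p|_w^2=\int_\Omega w|\nabla p|^2$, and two assumptions.

**(H)** For all $v\in H_0^1(\Omega)$, $\ \int_\Omega\delta^{-2}|v|^2\le c_H\|\nabla v\|^2$.

**(P)** For all discrete pressures $p$ and all hat supports $U$ of any level $\ell\ge1$,
$$\min_{c\in\mathbb R}\int_{U\cap\Omega}w|p-c|^2\le c_Ph_\ell^2\int_{\Lambda U\cap\Omega}w|\nabla p|^2,$$
where $\Lambda U$ is the concentric dilate of $U$.

**Theorem 5.** *Assume (H) and (P), and use the smoothers (7). Then $K_A$ and $\kappa$ are bounded in terms of $d,c_H,c_P,\Lambda$ only. Hence the rates in Theorems 2 and 3 depend on $h$, $\xi$ and $\Omega$ only through these constants. The cost of a step of (11), with the cycle indices of Theorem 2, is proportional to the number of cells of $\Omega$.*

*Proof.* Lemmas 4–6 in Appendix B give $K_A\lesssim1$ and the bounds
$$\|p\|_S\lesssim\min(\|p\|,|p|_w),\qquad(D_\ell)_{zz}\lesssim\|\varphi_z\|_S^2.\tag{27}$$
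They also give a splitting $p=p'+p''$ into discrete pressures with $\|p'\|+|p''|_w\lesssim\|p\|_S$.

Put $w(U)=\int_{U\cap\Omega}w$, and let $c_U$ be the $w$-weighted mean of $p''$ over $U\cap\Omega$. Define $q_0=p$, and $q_\ell=\sum_zc_{U_z}\varphi_z$ for $\ell\ge1$. If $U$ is a hat support of level $\ell\ge1$ and $G\subset U$ has $w(G)>0$, then Jensen's inequality and (P) give
$$w(G)|c_G-c_U|^2\le\int_{U\cap\Omega}w|p''-c_U|^2\lesssim h_\ell^2\int_{\Lambda U\cap\Omega}w|\nabla p''|^2.\tag{28}$$

Let $\ell\ge1$. On a cell $T$ of level $\ell$ that meets $\Omega$, we have $|\nabla q_\ell|\lesssim h_\ell^{-1}\max_{z\in T}|c_{U_z}-c_T|$. Summing (28) over the cells gives
$$\|Q^{(\ell)}q_\ell\|_S\lesssim|q_\ell|_w\lesssim|p''|_w.$$
By (27), $(D_\ell)_{zz}\lesssim h_\ell^{-2}w(U_z)$. The value of $q_{\ell+1}$ at a node $z$ of level $\ell$ is a convex combination of means $c_U$ over supports $U\supset U_z$ of level $\ell+1$. So (28) also gives $\|q_\ell-Q_\ell q_{\ell+1}\|_{D_\ell}\lesssim|p''|_w$.

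On level $0$, the weight $w$ varies by a bounded factor on each cell. Both bounds in (27), followed by (28), give
$$\|p-Q_0q_1\|^2_{D_0}\lesssim\|p'\|^2+h^{-2}\int_\Omega w|p''-q_1|^2\lesssim\|p'\|^2+|p''|_w^2.$$
Thus $\kappa\lesssim1$.

The stencil widths stay bounded, by the halving argument in the proof of Theorem 4. Since $\Omega$ is connected, each cell of level $\ell\le L$ that meets $\Omega$ has $\gtrsim2^\ell$ fine cells of $\Omega$ within distance $h_\ell$. Hence $N_\ell\lesssim2^{-\ell}N_0$, and the cost bound of Theorem 2 applies. ∎

### 7.1. Example: porous media and thin channels

Let $\varepsilon=2^kh$ with $k\ge0$, and call the closed cells of $\varepsilon\mathbb Z^d$ voxels. Take a box of arbitrary side ratios, tiled by equal closed cubic blocks with at most $M$ voxels per side. Let $\Omega$ be the interior of a union of *fluid* voxels of the box. Assume that:

1. every block contains a fluid voxel and a point outside $\Omega$;
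2. any two fluid voxels in the same block, or in blocks with a common face, are joined by a chain of at most $M$ face-adjacent fluid voxels;
3. the fluid voxels that contain any given point form a face-connected set.

No periodicity is required. A straight channel or a layer of width $\varepsilon$ is a special case.

**Proposition 1.** *Such a domain satisfies (H) and (P), for all $\xi\ge0$, with constants that depend only on $d$ and $M$.*

*Proof.* Let $x\in\Omega$ have distance $t$ from the boundary. By condition 1, $t\lesssim\varepsilon$. The nearest boundary point lies in a voxel that is not fluid, so a fixed fraction of the ball $B(x,2t)$ lies outside $\Omega$. For $v\in H_0^1(\Omega)$, the Riesz potential estimate on this ball bounds $|v(x)|$ by a constant times $t$ times the maximal function of $|\nabla v|$ at $x$, almost everywhere. The maximal theorem gives (H). This is the argument of [12].

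For (P), put $t=\min(h_\ell,\varepsilon)$, so that $\overline\Omega$ is a union of cells of side $t$. Let $G$ be one such cell, or the union of two with a common face. Let $w_G=\max_Gw$, and let $p_G$ be the mean of $p$ on $G$. Since $\delta$ is 1-Lipschitz and $\delta\ge\operatorname{dist}(\cdot,\partial G)$ on $G$, we have $w\gtrsim w_G\,t^{-2}\operatorname{dist}(\cdot,\partial G)^2$ there. The improved Poincaré inequality [3],
$$\|p-p_G\|_{L^2(G)}\lesssim\|\operatorname{dist}(\cdot,\partial G)\nabla p\|_{L^2(G)},$$
therefore gives
$$w_G\int_G|p-p_G|^2\lesssim t^2\int_Gw|\nabla p|^2.\tag{29}$$
This controls the oscillation of $p$ in each cell and the difference of its means on adjacent cells.

If $h_\ell\le\varepsilon$, the at most $2^d$ fluid cells of $U$ are face-connected by condition 3. Their values $w_G$ are comparable, since $\max_G\delta\ge t/2$. So (29) implies (P).

If $h_\ell>\varepsilon$, all the values $w_G$ are comparable, since $\max_G\delta\simeq\varepsilon$. Choose one fluid voxel in each block. The blocks that meet $U$ form a box with $O(h_\ell/\varepsilon)$ blocks per side. Apply the discrete Poincaré inequality on this box, whose constant is $O(h_\ell^2/\varepsilon^2)$, to the means of $p$ on the chosen voxels. Differences within a block and between adjacent blocks are bounded by (29) along the chains of condition 2. Each voxel lies on a bounded number of these chains, and (P) follows. ∎

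Take $\xi=0$ and let $p$ be the coordinate along the longest side of the box. Then (27) shows that the inf-sup constant with respect to the $L^2$ pressure norm is $O(\varepsilon/\operatorname{diam}\Omega)$. It tends to zero with the pore size, while the rates in Theorem 5 remain bounded away from one.

## 8. Conclusions and future work

The hierarchy of [4] represents the Galerkin hierarchy of an inexact Schur complement exactly. As a result, the multilevel solution of (1) is governed by two constants from the positive definite theory. We have bounded them for isotropic multivariate symbols and for a class of Stokes problems with degenerate inf-sup constant.

Theorem 2 is explicit and needs no additional damping, but it concerns a cycle different from that of [4]. Theorem 3 concerns the W-cycle of [4], but with two small relaxation parameters whose threshold we have not evaluated. It does not cover the common parameter used in the experiments of [4], and we make no claim about the coupled V-cycle. A numerical comparison of the two methods remains to be done. Another natural question is the treatment of velocity hierarchies, such as plain aggregation, for which $K_A$ grows with the number of levels.

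## Appendix A. Proof of Lemma 3

We follow the usual treatment of the Ritt resolvent condition [16] and keep track of the constants.

By (21) and a Neumann series, there is $\varrho<1$, depending only on $b,r,\psi$, such that the resolvent of $T$ is bounded in terms of $b$ and $r$ on $\{|z|\ge\varrho,\ |z-1|\ge r\}$. We may assume that $\varrho^2>1-r|\cos\psi|$. For large $j$, integrate along the boundary of
$$\{|z|<\varrho\}\ \cup\ \{|z-1|<1/j\}\ \cup\ \{0<|z-1|<r,\ |\arg(z-1)|>\psi\}.$$
This set contains the spectrum of $T$.

The boundary consists of a small arc around $1$, two segments, and an arc of $|z|=\varrho$. On the small arc, $|z|^j\le e$. On the segments, $|z|^j\le\exp(-\frac j2|z-1||\cos\psi|)$. The bound (22) holds on both. On the large arc the resolvent is bounded in terms of $c_0,\psi,b,r$. Cauchy's formula gives
$$\|T^j\|+j\|T^j(I-T)\|\le c'(c_0,\psi)+c''(c_0,\psi,b,r)\,j\varrho^j.$$
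For $j\ge n_0$ the right-hand side is at most $c_2=c'+1$.

Let $n\ge n_0$ and $U=T^n$. Then $\|U^j\|\le c_2$ for all $j\ge0$, and for $j\ge1$,
$$\|U^j(I-U)\|\le\sum_{i<n}\|T^{nj+i}(I-T)\|\le c_2/j.$$
Let $|z|\ge1$, $z\ne1$ and $y=(z-U)x$. We have
$$z^jx=U^jx+\sum_{i<j}z^{j-1-i}U^iy,\qquad(z-1)U^jx=U^jy-U^j(I-U)x.$$
Hence
$$\|x\|\le jc_2\|y\|+c_2\,\frac{\|y\|+\|x\|/j}{|z-1|}.$$
The choice $j=\lceil2c_2/|z-1|\rceil$ proves the lemma with $c_1=6c_2^2$. ∎

## Appendix B. Estimates for the Stokes problem

We use the setting of Section 7 and assume (H). All constants depend only on $d$ and $c_H$. The first lemma follows the approach of [14] to domains that are not resolved by the coarse grids.

**Lemma 4.** *For $0\le k<L$ and every discrete velocity $v$,*
$$\|v\|^2_{(V^{[k]})^{-1}}\lesssim\|v\|_A^2+h_k^{-2}\|v\|^2.$$
*In particular, $K_A\lesssim1$.*

*Proof.* On level $\ell$ we have $\|y\|^2_{R_\ell^{-1}}\simeq(\xi+h_\ell^{-2})\|y\|^2$. If $\xi h^2>1$, use (3) with $v_\ell=0$ for $\ell\ge1$. Otherwise, let $k'\le k$ be the largest level with $\xi h_{k'}^2\le1$. Then $h_{k'}^{-2}\le4\xi+h_k^{-2}$.

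Let $\pi_\ell$ be the $L^2(\mathbb R^d)$ projection onto the span of all hats of level $\ell$. Splitting $v$ at frequency $1/h_\ell$ gives
$$\|v-\pi_\ell v\|^2\lesssim\int\min(1,h_\ell^4|\zeta|^4)\,|\hat v(\zeta)|^2\,d\zeta.$$
Hence $\sum_\ell h_\ell^{-2}\|v-\pi_\ell v\|^2\lesssim\|\nabla v\|^2$.

For $\ell\le k'$, obtain $v_\ell$ from $\pi_\ell v$ by dropping the hats whose support is not contained in $\overline\Omega$. Then $v_0=v$. On the dropped supports $\delta\lesssim h_\ell$, so
$$\|v-v_\ell\|^2\lesssim\|v-\pi_\ell v\|^2+\int_{\{\delta\lesssim h_\ell\}}|v|^2.$$
By (H), $\sum_{\ell\le k'}h_\ell^{-2}\|v-v_\ell\|^2\lesssim\|\nabla v\|^2$. Put $v_\ell=0$ for $\ell>k'$ and $z_\ell=v_\ell-v_{\ell+1}$. Then
$$\sum_{\ell\le k'}h_\ell^{-2}\|z_\ell\|^2\lesssim\|\nabla v\|^2+h_{k'}^{-2}\|v\|^2.\tag{30}$$

Let $y$ belong to level $\ell$, and let $\ell\le j\le k'$. Integrate by parts on the cells of level $j$, where $z_j$ is harmonic, and use inverse trace inequalities and $\xi\le h_j^{-2}$. This gives
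$$|(\nabla z_j,\nabla y)+\xi(z_j,y)|\lesssim2^{-(j-\ell)/2}\,h_j^{-1}\|z_j\|\;h_\ell^{-1}\|y\|.$$
Therefore $\|A_\ell v_\ell\|_{R_\ell}\lesssim\sum_{j\ge\ell}2^{-(j-\ell)/2}h_j^{-1}\|z_j\|$. By Young's inequality, the whole sum in (3) is bounded by (30), which proves the first claim.

Level $L$ has no velocity unknowns, so $V=V^{[L-1]}$. Friedrichs' inequality gives $h_{L-1}^{-2}\|v\|^2\lesssim\|\nabla v\|^2$, and the second claim follows. ∎

The next lemma is a discrete version of weighted pressure estimates of a known type; see [10, 21, 25, 26].

**Lemma 5.** *Every discrete pressure satisfies $\|p\|_S\lesssim\min(\|p\|,|p|_w)$. There are balls $\tilde B_i\subset\Omega$, independent of $p$, such that*
$$\|p\|_S^2\simeq\tau\|\nabla p\|^2+\sum_i\|p-c_i\|^2_{L^2(\tilde B_i)},\tag{31}$$
*where $c_i$ is the mean of $p$ on $\tilde B_i$. Moreover, $p=p'+p''$ with discrete pressures that satisfy $\|p'\|+|p''|_w\lesssim\|p\|_S$.*

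*Proof.* We have $|(v,\nabla p)|=|(\nabla\cdot v,p)|\lesssim\|v\|_A\|p\|$. By (H), also $|(v,\nabla p)|\lesssim\|v\|_A|p|_w$. The first claim now follows from $\tau\le\min(h^2,w)$ and the inverse inequality.

*The balls.* The function $r=\sqrt w$ is 1-Lipschitz, with $r\le\delta$ and $\xi r^2\le1$. A Vitali argument covers $\overline\Omega$ by balls $B_i=B(x_i,r_i/8)$, $r_i=r(x_i)$, whose doubles $\tilde B_i$ have bounded overlap. It also gives a subordinate partition of unity with $|\nabla\psi_i|\lesssim1/r_i$.

Call $i$ large if $r_i\ge8\sqrt d\,h$. In that case $\tilde B_i\subset\Omega$, and every cell that meets $B_i$ lies in $\tilde B_i$. All sums over $i$, including the one in (31), run over the large indices only.

*The lower bound in (31).* On a ball, a function of mean zero is the divergence of an $H^1_0$ field, with a scale-invariant bound [11, Section III.3]. Choose $v_i\in H_0^1(\tilde B_i)^d$ with $\nabla\cdot v_i=p-c_i$ and $\|\nabla v_i\|\lesssim\|p-c_i\|_{L^2(\tilde B_i)}$. Put $v=\sum v_i$ and $m^2=\sum\|p-c_i\|^2_{L^2(\tilde B_i)}$. Since $\xi r_i^2\le1$,
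$$m^2=-(v,\nabla p),\qquad\|\nabla v\|^2+\xi\|v\|^2\lesssim m^2.$$

We pass to a discrete field as in [23]. Let the value of $v_h$ at each velocity node $z$ be the mean of $v$ on $U_z$. For every other node, $U_z$ contains a cell on which $v$ vanishes. Local Poincaré inequalities therefore give
$$\|v_h\|_A\lesssim m,\qquad\|v-v_h\|^2\lesssim\min\big(h^2\|\nabla v\|^2,\|v\|^2\big)\lesssim\tau m^2.$$
Hence $m^2\le|(v_h,\nabla p)|+\|v-v_h\|\,\|\nabla p\|\lesssim m\|p\|_S$.

*The splitting.* Let $p'$ be the nodal interpolant of $\sum\psi_i(p-c_i)$. Equivalence of norms on each cell gives $\|p'\|\lesssim m$. The remainder $p''=p-p'$ interpolates a function whose gradient is
$$\Big(1-\sum\psi_i\Big)\nabla p-\sum(p-c_i)\nabla\psi_i.$$
The first term vanishes except on cells that meet a ball which is not large, and there $w\lesssim\min(h^2,\xi^{-1})\lesssim\tau$. On cells that meet a large ball $B_i$, we have $w\lesssim r_i^2$. On each cell, interpolation increases the maximum of the gradient by at most a constant factor. Thus
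$$|p''|_w^2\lesssim\tau\|\nabla p\|^2+m^2.$$
This proves the last claim. Applying the first claim to $p'$ and $p''$ gives the upper bound in (31). ∎

**Lemma 6.** *For $\ell<L$, we have $\hat\gamma_\ell\lesssim1$ and $(D_\ell)_{zz}\lesssim\|\varphi_z\|_S^2$.*

*Proof.* We first show that
$$\Big\|\sum_zq_z\varphi_z\Big\|_S^2\lesssim\sum_zq_z^2\|\varphi_z\|_S^2.\tag{32}$$
It suffices to check this for each term in (31). For the gradient term it holds because at most $2^d$ hats overlap.

Fix a ball $\tilde B_i$. At most $2^{d+1}$ supports $U_z$ cover more than half of it, and for these hats we use the triangle inequality. For any other hat, the squared $L^2(\tilde B_i)$ norm of $\varphi_z$ is at most twice that of $\varphi_z$ minus its mean. For these hats we use bounded overlap again. This proves (32).

Next we show that $\|\varphi_z\|_S^2\lesssim(\hat C_\ell)_{zz}$. Let $v$ be a discrete velocity. Let $\bar v$ be its mean on $2U_z$ if $2U_z\subset\overline\Omega$, and let $\bar v=0$ otherwise. By Poincaré's inequality in the first case, and by (H) in the second,
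$$h_\ell^{-1}\|v-\bar v\|_{L^2(2U_z)}\lesssim\|\nabla v\|.$$
Let $\chi$ be a cutoff that equals $1$ on $U_z$, is supported in $2U_z$, and has $|\nabla\chi|\lesssim1/h_\ell$. The fine-grid interpolant $v'$ of $\chi(v-\bar v)$ is a discrete velocity, and
$$(v',\nabla\varphi_z)=(v,\nabla\varphi_z),\qquad\|v'\|_A^2+h_\ell^{-2}\|v'\|^2\lesssim\|v\|_A^2.$$
By Lemma 4 and duality, $\|B^T\varphi_z\|_{A^{-1}}\lesssim\|B^T\varphi_z\|_{V^{[\ell]}}$. The claim now follows from (10).

Combining this with (9) and (32) gives $S_\ell\lesssim\operatorname{diag}(\hat C_\ell)$, that is, $\hat\gamma_\ell\lesssim1$. Finally, (10) gives $(\hat C_\ell)_{zz}\le\|\varphi_z\|_S^2$. ∎

## References

[1] R. E. Bank, B. D. Welfert, H. Yserentant, A class of iterative methods for solving saddle point problems, *Numer. Math.* 56 (1990).

[2] M. Benzi, G. H. Golub, J. Liesen, Numerical solution of saddle point problems, *Acta Numer.* 14 (2005).

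[3] H. P. Boas, E. J. Straube, Integral inequalities of Hardy and Poincaré type, *Proc. Amer. Math. Soc.* 103 (1988).

[4] M. Bolten, M. Donatelli, P. Ferrari, I. Furci, Symbol based convergence analysis in multigrid methods for saddle point problems, arXiv:2203.05959.

[5] M. Bolten, M. Donatelli, P. Ferrari, I. Furci, Symbol based convergence analysis in block multigrid methods with applications for Stokes problems, arXiv:2107.07945.

[6] J. H. Bramble, J. E. Pasciak, J. Wang, J. Xu, Convergence estimates for multigrid algorithms without regularity assumptions, *Math. Comp.* 57 (1991).

[7] S. C. Brenner, H. Li, L.-Y. Sung, Multigrid methods for saddle point problems: Stokes and Lamé systems, *Numer. Math.* 128 (2014).

[8] L. Chen, Multigrid methods for saddle point systems using constrained smoothers, *Comput. Math. Appl.* 70 (2015).

[9] L. Chen, Y. Wu, Convergence analysis for a class of iterative methods for solving saddle point systems, arXiv:1710.03409.

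[10] R. Durán, M. A. Muschietti, E. Russ, P. Tchamitchian, Divergence operator and Poincaré inequalities on arbitrary bounded domains, *Complex Var. Elliptic Equ.* 55 (2010).

[11] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, 2011.

[12] P. Hajłasz, Pointwise Hardy inequalities, *Proc. Amer. Math. Soc.* 127 (1999).

[13] L. John, U. Rüde, B. Wohlmuth, W. Zulehner, On the analysis of block smoothers for saddle point problems, arXiv:1612.01333.

[14] R. Kornhuber, H. Yserentant, Multilevel methods for elliptic problems on domains not resolved by the coarse grid, *Contemp. Math.* 180 (1994).

[15] B. Metsch, *Algebraic Multigrid (AMG) for Saddle Point Systems*, PhD thesis, Universität Bonn, 2013.

[16] B. Nagy, J. Zemánek, A resolvent condition implying power boundedness, *Studia Math.* 134 (1999).

[17] Y. Notay, A new algebraic multigrid approach for Stokes problems, *Numer. Math.* 132 (2016).

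[18] Y. Notay, Algebraic multigrid for Stokes equations, *SIAM J. Sci. Comput.* 39 (2017).

[19] Y. Notay, Convergence of some iterative methods for symmetric saddle point linear systems, *SIAM J. Matrix Anal. Appl.* 40 (2019).

[20] V. Pimanov, O. Iliev, I. Oseledets, E. Muravleva, On the efficient preconditioning of the Stokes equations in tight geometries, arXiv:2307.05266.

[21] E. Sande, T. Koch, M. Kuchta, K.-A. Mardal, On a robust inf-sup condition for the Stokes problem in slender domains – with application to preconditioning, arXiv:2510.24590.

[22] R. Verfürth, A multilevel algorithm for mixed problems, *SIAM J. Numer. Anal.* 21 (1984).

[23] R. Verfürth, Error estimates for a mixed finite element approximation of the Stokes equations, *RAIRO Anal. Numér.* 18 (1984).

[24] M. Wabro, *Algebraic Multigrid Methods for the Numerical Solution of the Incompressible Navier–Stokes Equations*, PhD thesis, Johannes Kepler Universität Linz, 2003.

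[25] Q. Xin, Y. Xie, S. Gong, A geometry-robust Nečas-type inequality for Stokes preconditioning, arXiv:2611.11442.

[26] Q. Xin, Y. Xie, C.-S. Zhang, S. Gong, J. Xu, Uniform inf-sup norm equivalence and robust operator preconditioning for Stokes flow in tight domains with periodic pillars, arXiv:2609.06999.

[27] J. Xu, L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, *J. Amer. Math. Soc.* 15 (2002).
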